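# The Value of Large Comparison Sets in Thurstone Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the strengths of $n$ items can be estimated from $m$ top-1 choices among at most $k$ items each. The rates hold for every log-concave noise distribution $F$ of unit variance, with universal constants, when the strengths lie in $[-b,b]$ with $b\le 1$ and $m\gtrsim n\log^2 n$. Vojnović and Yun identified a parameter $\gamma_{F,k}$ that governs this problem for nearly equal strengths. It is of order $1$ for the Luce model, $1/\log k$ for Gaussian noise and $1/k^2$ for uniform noise.

For constant $b$, we show that no schedule fixed in advance improves on pair comparisons by more than a constant factor. Adaptive schedules attain mean squared error of order $\gamma_{F,\kappa}\,n/m$, where $\kappa\le k$ is an explicit effective set size, and this is optimal. For uniform noise and $k\ge\sqrt n$, the error falls from $n/m$ to $1/m$. We also find the error attainable with any fixed number of rounds, up to logarithmic factors.

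For Gaussian noise and large $k$, the leading constant is $1/(2\log k)$, and no other question with $k$ possible answers does better. Finally, a league system based on point scores ranks the items at the optimal resolution, up to logarithmic factors, without knowing $F$.

## 1. Introduction

We study an organizer who wants to learn the strengths of $n$ items. The organizer may hold $m$ comparisons, each among at most $k$ items, and observes only the winner of each. This is the situation of a contest platform, or of a survey that asks for the best of several alternatives. In a *Thurstone choice model*, the performance of an item is its strength plus independent noise with distribution $F$, and the best performance wins.

Vojnović and Yun (2017) asked how the estimation accuracy depends on $k$ and $F$. They introduced $\gamma_{F,k}$, the reciprocal of the trace of the Fisher information in a choice among $k$ equally strong items. For uniformly random sets, they bounded the mean squared error of maximum likelihood by $O(D^2\gamma_{F,k}\,n\log n/m)$. Under uniform noise, this suggests that one choice is worth $k^2$ pair comparisons. However, the factor $D$ measures how much the model changes away from equal strengths, and it may depend on $k$. Their simulations use equal strengths. The value of large sets was thus left undetermined for items whose strengths differ appreciably.

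Our contributions are as follows.

We find the minimax mean squared error over all schedules with $r$ rounds and all estimators (Theorem 6). For strengths in $[-b,b]$, it is of order
$$
\min\Big\{b^2,\ \gamma_{F,\kappa}\,\frac nm+b^2\Big(\frac nm\Big)^{r}\Big\}.
$$
Here $\kappa$ is, roughly, the largest size up to $k$ at which most items can always be placed in evenly matched sets. The formula is exact up to universal constants for fixed schedules and for fully adaptive ones. For each fixed $r\ge2$, the last term is exact up to logarithmic factors.

Consequently, for constant $b$, large sets give no gain in rate under a fixed schedule, whatever the log-concave noise (Corollary 7). Under adaptive matchmaking, the gain is the squared hazard rate of the noise at its upper $1/\kappa$ quantile (Corollary 8). The gain can be of order $n$.

For Gaussian noise, two rounds achieve error $(1+o(1))\,n/(2m\log k)$ as $n$ and then $k$ grow. This cannot be improved even by arbitrary $k$-valued questions about all $n$ performances (Theorem 13).

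These estimators use the upper tail of $F$, which may be unknown. We show that the gain is available for ranking without this knowledge (Theorems 14 and 15). Under uniform noise with $k\ge\sqrt n$, all pairs whose strengths differ by $\epsilon$ can be ordered from $\widetilde O(n+\epsilon^{-2})$ choices. Pair comparisons require $\Omega(n\epsilon^{-2})$.

### 1.1 Related Work

The models originate with Thurstone (1927) and Luce (1959). Estimation under the Luce model with non-adaptive schedules was studied by Hajek et al. (2014) and Fan et al. (2022), among others. Shah et al. (2016) gave minimax bounds for general models under fixed schedules. Their bounds for larger sets involve curvature parameters that depend on the set size. The closest work is Vojnović and Yun (2017), from which we take the question, the parameter $\gamma_{F,k}$ and the use of point scores.

Work on adaptive winner feedback has mostly concerned the Luce model, where large sets give no worst-case gain for ranking (Saha and Gopalan, 2019) or for learning choice probabilities (Chierichetti et al., 2026). The first of these papers proposes the probit model for future study. Saha and Gopalan (2020) treat best-item identification under general noise. Their guarantee does not improve with $k$, and their lower bound uses Luce instances. Alovisetti et al. (2026) rank items under unknown log-concave noise when the whole item set is presented every time. We use their accuracy criterion and, like them, output a linear extension of statistically certified relations.

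Matching similar alternatives is an established heuristic in skill rating (Herbrich et al., 2006) and in choice design (Huber and Zwerina, 1996). Limited adaptivity for pair comparisons was studied by Agarwal et al. (2017).

Most of our lower bounds combine the van Trees inequality (Gill and Levit, 1995) with a bound on the trace of the Fisher information, following Barnes et al. (2020). Their information bounds need a regular score function, which uniform noise lacks, and Lemma 2 replaces them here. The Gaussian lower bound in Theorem 13 is their argument with the sharp constant of the classical level-one inequality.

### 1.2 Organization of the Paper

Section 2 gives the model and the key lemmas. Section 3 characterizes the mean squared error, and Section 4 treats ranking under unknown noise. Section 5 discusses examples, and Section 6 concludes. The remaining proofs are in the Appendix.

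## 2. Problem Formulation and Notation

Let $N=\{1,\dots,n\}$, where $n\ge4$, and let $2\le k\le n$. Observation $t$ consists of a set $S_t\subseteq N$ with $2\le|S_t|\le k$ and the item $y_t\in S_t$ that maximizes $\theta_i+Z_{i,t}$. The variables $Z_{i,t}$ are independent with distribution function $F$. We assume throughout:

- **A1.** $F$ has a log-concave density $f$ and unit variance.
- **A2.** $\theta\in[-b,b]^n$, where $0<b\le1$.

Unit variance fixes the scale. Some bound on $b$ is necessary, because under bounded noise a sufficiently weak item never wins.

The letters $c,C,C_0,\dots$ denote positive universal constants, and $\asymp$ means equality up to such constants. We write $\bar F=1-F$ and $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$. The average of $x_i$ over $i\in A$ is $\langle x\rangle_A$.

Put $f_v(z)=f(z-\theta_v)$ and $F_v(z)=F(z-\theta_v)$. For distinct $i,l\in S$, define
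$$
p_{i,S}(\theta)=\int f_i\prod_{v\in S\setminus\{i\}}F_v\,dz,\qquad
J_{il}(\theta)=\int f_if_l\prod_{v\in S\setminus\{i,l\}}F_v\,dz .
$$
The choice probabilities $p_{i,S}$ are continuously differentiable, with
$$
\partial_l\,p_{i,S}=-J_{il},\qquad \partial_i\,p_{i,S}=\sum_{l\ne i}J_{il}.\tag{1}
$$
Their Jacobian $L(\theta)$ is therefore the Laplacian matrix with weights $J_{il}$.

**Schedules.** An *$r$-round procedure* makes at most $m$ comparisons in $r$ batches and outputs an estimate $\hat\theta$. The sets in a batch may depend on the outcomes of earlier batches and on a random seed. The case $r=1$ is a *fixed schedule*.

**Estimation accuracy.** Strengths are identifiable only up to a shift, so we define
$$
\mathsf{MSE}(\hat\theta,\theta)=\min_{x\in\mathbb R}\frac1n\|\hat\theta-\theta-x\mathbf 1\|_2^2,\qquad
R_r=\inf\ \sup_{\theta\in[-b,b]^n}\mathbf E\,\mathsf{MSE}(\hat\theta,\theta).
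$$
The infimum is over $r$-round procedures, which may use $F$ and $b$. The fully adaptive risk is $R_\infty=R_m$.

### 2.1 Hazard Rates and the Effective Set Size

For an integer $j\ge2$, let $x_j$ satisfy $\bar F(x_j)=1/j$, and put
$$
h_j=\frac{f(x_j)}{\bar F(x_j)},\qquad \frac1{\gamma_{F,j}}=j^3(j-1)\Big(\int f^2F^{j-2}\Big)^2 .
$$
We set $f=0$ outside the interior of its support, and write $f^*(x)=\sup_{y\ge x}f(y)$.

**Lemma 1.** *The following hold for all $j'\ge j\ge2$.*

- *(a) $f\le1$, $\ 1/4\le h_j\le j$, $\ h_j\le h_{j'}$, and $h_{j'}/j'\le2h_j/j$.*
- *(b) $f^*(x)\le h_j\max\{\bar F(x),2/j\}$. If $\bar F(x)\le1/j$, then $f(x)\ge h_j\bar F(x)$.*
- *(c) If $\bar F(x)\le1/2$, then $f^*(x)\le2f(x)$. For all $x$ and $0<d\le1$, $\ f^*(x)\le2\bar F(x-d)/d$.*
- *(d) $\gamma_{F,j}\asymp h_j^{-2}$.*
- *(e) The density of the difference of two noise variables lies between $c$ and $1$ on $[-2,2]$.*

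The *effective set size* is
$$
\kappa=\max\{j\in\{2,\dots,k\}:\ b\,j\,h_j\le n\}.
$$
It is well defined because $2bh_2\le4\le n$. We will see that $j$ items are evenly matched when their strengths lie within about $1/h_j$ of each other. The definition asks that an average interval of this length contain about $j$ items or more. Lemma 1(a) gives $h_{j+1}\le3h_j$, and
$$
b^2h_\kappa^2\le b\kappa h_\kappa\le n,\qquad\text{while}\quad n\le\tfrac92\,b\kappa h_\kappa\ \text{ if }\kappa<k.\tag{2}
$$

### 2.2 Key Lemmas

For $T\subseteq S$, the information that one choice from $S$ carries about the items in $T$ is
$$
\mathcal I_{S,T}(\theta)=\sum_{i\in T}\sum_{y\in S}\frac{(\partial_i\,p_{y,S})^2}{p_{y,S}} .
$$
The first lemma bounds it at arbitrary strengths.

**Lemma 2.** *Let $\Lambda(z)=\sum_{i\in S}\bar F(z-\theta_i)$ and $\Phi_T(z)=\sum_{i\in T}f^*(z-\theta_i)$. If $\Phi_T(z)\Phi_S(z)\le H^2(1+\Lambda(z))^2$ for all $z$, then $\mathcal I_{S,T}(\theta)\le CH^2$.*

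The next two lemmas concern evenly matched sets. For $|S|=j$, let
$$
\mathcal K_S=\{x\in\mathbb R^S:\operatorname{osc}(x)\le1/(12h_j)\}.
$$
We call $S$ *balanced* if $j=2$ or $\operatorname{osc}(\theta_S)\le1/(24h_j)$.

**Lemma 3.** *For $x,x'\in\mathcal K_S$ and distinct $i,l\in S$,*
$$
p_{i,S}(x)\le\frac Cj,\qquad J_{il}(x)\asymp\frac{h_j}{j^2},\qquad |J_{il}(x)-J_{il}(x')|\le C\frac{h_j^2}{j^2}\operatorname{osc}(x-x').
$$

**Lemma 4.** *Let a balanced set $S$ of size $j$ be compared $M\ge j/(h_j\eta)^2$ times. Let $\hat\theta$ maximize the likelihood over $\mathcal K_S$, or over $\{\operatorname{osc}\le2\}$ if $j=2$. For all $A,B\subseteq S$ with $|A|,|B|\ge a\ge1$ and all $q\ge2$,*
$$
\big\|\langle\hat\theta-\theta\rangle_A-\langle\hat\theta-\theta\rangle_B\big\|_{L^q}\le C\Big(\eta\sqrt{q/a}+h_j\eta^2(q+\log j)\Big).
$$

We use the van Trees inequality in the following form.

**Lemma 5.** *Fix the strengths outside $T\subseteq N$. For $i\in T$, let $\theta_i=\theta_i^0+w\xi_i$, where the $\xi_i$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. For any procedure, let $\mathcal J=\mathbf E\sum_t\mathcal I_{S_t,T\cap S_t}(\theta)$. Then*
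$$
\mathbf E\,\mathsf{MSE}(\hat\theta,\theta)\ge\frac{(|T|-1)^2}{n\,(\mathcal J+\pi^2|T|/w^2)} .
$$

## 3. Minimax Estimation

**Theorem 6.** *Assume A1, A2 and $m\ge C_0n\log^2n$. For every $1\le r\le m$,*
$$
c\min\Big\{b^2,\ \frac nm\big(\gamma_{F,\kappa}+b^2\rho_-^{\,r-1}\big)\Big\}\le R_r\le C\min\Big\{b^2,\ \frac nm\big(\gamma_{F,\kappa}+b^2\rho_+^{\,r-1}\big)\Big\},
$$
*where*
$$
\rho_-=\frac{c}{r^6\log^2m}\cdot\frac nm,\qquad \rho_+=Cr\log m\cdot\frac nm .
$$

We record the two extreme cases, under the same assumptions, before giving the proof.

**Corollary 7 (fixed schedules).** $\ R_1\asymp\min\{b^2,\ (\gamma_{F,k}+b^2)\,n/m\}$.

Indeed, if $\kappa<k$, then (2) and $\kappa\le n$ give $1/h_k\le1/h_\kappa\le9b/2$. Hence $\gamma_{F,\kappa}+b^2\asymp\gamma_{F,k}+b^2$ in all cases.

**Corollary 8 (adaptive schedules).** *We have $R_\infty\asymp\min\{b^2,\ \gamma_{F,\kappa}\,n/m\}$, and $r=\lceil\log_2n\rceil+1$ rounds attain this rate.*

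For this $r$ and large $C_0$, we have $\rho_+\le1/2$. Then $b^2\rho_+^{r-1}\le b^2/n\le h_\kappa^{-2}$ by (2).

### 3.1 Upper Bound

We estimate $\vartheta_i=\theta_i-\theta_1$. Given rough estimates, it is natural to compare items of similar strength in large sets. Two difficulties arise. Some items have few neighbours. Also, the separate groups must be put on a common scale, and doing this by pair comparisons can cost more than the whole budget. The next lemma handles both by using a different set size at each scale.

**Lemma 9.** *Let $\tilde\vartheta\in[-2b,2b]^n$, $0\le d\le2b$ and $\tau\ge1$ be given, and put $\sigma=d+1/h_\kappa$. There is a single round of at most $C\tau n$ comparisons and an estimate $\hat\vartheta\in[-2b,2b]^n$ such that, if $\|\tilde\vartheta-\vartheta\|_\infty\le d$, then for all $i$ and $q\ge2$,*
$$
\|\hat\vartheta_i-\vartheta_i\|_{L^q}\le C\sigma\Big(\sqrt{\frac q\tau}+\frac{q+\log n}\tau\Big).
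$$

**Proof.** *Scales.* Let $s^*\ge0$ be the least integer with $2^{s^*}\sigma\ge4b$. For $0\le s\le s^*$, put $\delta_s=2^{s^*-s}\sigma$. Then $\delta_0\le8$, and $\delta_0\le8b$ if $s^*\ge1$.

Let $j_s$ be the largest $j\in\{2,\dots,\kappa\}$ with $72\delta_sh_j\le1$, or $2$ if there is none. These sizes are nondecreasing in $s$. Put $a_s=\lfloor j_s/2\rfloor$. We claim that
$$
h_{j_s}\asymp1/\delta_s,\qquad a_s\ge c2^s,\qquad j_s\delta_s\le Cn\sigma^2/b.\tag{3}
$$
We have $h_{j_s}\le\max\{2,1/(72\delta_s)\}\le16/\delta_s$. If $j_s=\kappa$, then $h_{j_s}\ge1/\sigma\ge1/\delta_s$. Otherwise $3h_{j_s}\ge h_{j_s+1}>1/(72\delta_s)$. This proves the first claim. The second follows from $j_s\ge h_{j_s}$ and $\delta_s\le8\cdot2^{-s}$. The third follows from $j_s/h_{j_s}\le2\kappa/h_\kappa\le2n/(bh_\kappa^2)$.

*Cells.* Divide $[-2b,-2b+\delta_0]$ dyadically, so that cells of level $s$ have length $\delta_s$. For a cell $Q$ of level $s$, let $N_Q=\{i:\tilde\vartheta_i\in Q\}$. Call $Q$ *heavy* if $|N_Q|\ge j_s$, and *light* otherwise. The root is heavy, and so is the parent of every heavy cell. The *home* of an item is the deepest heavy cell that contains it.

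The true strengths in $N_Q$ have oscillation at most $\delta_s+2d\le3\delta_s$. So every $j_s$-subset of $N_Q$ is balanced.

For each heavy $Q$, choose $A_Q\subseteq N_Q$ of size $a_s$. If $s\ge1$, also choose $A'_Q\subseteq A_Q$ of size $a_{s-1}$.

*Schedule.* To *measure $(A,B)$ in $Q$ with precision $\eta$* means to extend $A\cup B$ to a $j_s$-subset of $N_Q$, compare that set $\lceil j_s/(h_{j_s}\eta)^2\rceil$ times, and apply Lemma 4. For $\eta\le\delta_s$, this costs at most $Cj_s\delta_s^2/\eta^2$ comparisons.

Put $\epsilon=\sigma/\sqrt\tau$ and $\omega_s=1+\min\{s,s^*-s\}$, so that $\omega_s\epsilon\le\delta_s$. We make two kinds of measurements.

1. For each heavy $Q$ of level $s\ge1$ with parent $P$, measure $(A_Q,A'_Q)$ in $Q$ and $(A'_Q,A_P)$ in $P$, both with precision $\omega_s\epsilon$. Together they estimate $\langle\theta\rangle_{A_Q}-\langle\theta\rangle_{A_P}$.
2. For each heavy $Q$ of level $s$, split the $n_Q$ items with home $Q$ into $\lceil n_Q/a_s\rceil$ groups $B$ of size at most $a_s$. Measure each $(B,A_Q)$ in $Q$ with precision $\epsilon$. This estimates $\theta_i-\langle\theta\rangle_{A_Q}$ for every $i\in B$.

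*Error.* Adding the estimates along the path from the home of $i$ to the root gives an estimate of $\theta_i-\langle\theta\rangle_{A_{\rm root}}$. By Lemma 4, (3) and Minkowski's inequality, its $L^q$ error is at most
$$
C\epsilon\sqrt q\,\Big(1+\sum_s\omega_s2^{-s/2}\Big)+C\frac{\epsilon^2}\sigma(q+\log n)\Big(1+\sum_s\omega_s^22^{s-s^*}\Big).
$$
Both sums are bounded by universal constants. Subtracting the estimate for item 1 and clipping to $[-2b,2b]$ gives $\hat\vartheta$.

*Cost.* There are at most $8b/\delta_s$ cells of level $s\ge1$. By (3), measurements of the first kind cost at most
$$
C\sum_s\frac{n\sigma^2}{\omega_s^2\epsilon^2}\le C\tau n .
$$
Those of the second kind cost at most $C(n_Q+j_s)\delta_s^2/\epsilon^2$ in a cell with $n_Q\ge1$. At level $s^*$ we have $n_Q\ge j_s$, so these cells cost at most $C\tau n$ in total.

If $s<s^*$ and $n_Q\ge1$, then $Q$ has a light child and $n_Q<2j_{s+1}$. By (3), its cost is at most $C\tau n\,\delta_{s+1}/b$. Light children of heavy cells are disjoint, so their lengths sum to at most $8b$. These cells also cost at most $C\tau n$ in total. The count does not depend on the accuracy of $\tilde\vartheta$. ∎

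**Proof of the upper bound in Theorem 6.** The zero estimate gives $R_r\le b^2$. Let $\rho=C_1\sqrt{rn\log m/m}$, with $C_1$ large. If $r\ge2$ and $\rho>1/2$, then $\rho_+\ge1$ for $C\ge4C_1^2$, and the claim follows from the case $r=1$. So assume that $r=1$ or $\rho\le1/2$.

Start from $\tilde\vartheta=0$ and $d_0=2b$. In each of the first $r-1$ rounds, apply Lemma 9 with $\tau=cm/(rn)$. Use the radii
$$
d_t=\min\{2b,\ \rho(d_{t-1}+1/h_\kappa)\},
$$
and reset the estimate to zero whenever $d_t=2b$. Apply Markov's inequality with $q=4\log m$. Except on an event of probability at most $rnm^{-4}\le m^{-2}$, every coordinate has error at most $d_t$ after each round $t$. Also, $d_{r-1}\le2b\rho^{r-1}+1/h_\kappa$.

In the last round take $\tau=cm/n$ and $q=2$. Since $\tau\ge\log^2n$,
$$
\mathbf E\,\mathsf{MSE}\le C\frac nm\big(b^2\rho^{2(r-1)}+h_\kappa^{-2}\big)+\frac{16b^2}{m^2}.
$$
The last term is absorbed by (2), and Lemma 1(d) completes the proof. ∎

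### 3.2 Lower Bound

We prove three bounds, each valid for $m\ge n$. The first shows that evenly spread strengths limit the information in every comparison set.

**Lemma 10.** $\ R_\infty\ge c\min\{b^2,\ n/(mh_\kappa^2)\}$.

**Proof.** Let $\theta_i^0=\lceil i/2\rceil b/n$ and $w_0=\min\{b/4,1/h_\kappa\}$. We claim that
$$
\mathcal I_{S,S}(\theta)\le Ch_\kappa^2\qquad\text{whenever }|S|\le k\text{ and }\|\theta-\theta^0\|_\infty\le w_0.\tag{4}
$$
By Lemma 2, it suffices to show that $\Phi_S\le Ch_\kappa(1+\Lambda)$. If $\kappa=k$, this is immediate from Lemma 1(b).

Suppose that $\kappa<k$. By (2), an interval of length $1/h_\kappa$ contains at most $2+6n/(bh_\kappa)\le28\kappa$ strengths. The items with $z-\theta_i\le x_\kappa$ contribute at most $2h_\kappa\Lambda(z)$ to $\Phi_S(z)$, by Lemma 1(b). By Lemma 1(c), the others contribute at most
$$
28\kappa\sum_{a\ge0}f^*\Big(x_\kappa+\frac a{h_\kappa}\Big)\le28\kappa\Big(f^*(x_\kappa)+h_\kappa\int_{x_\kappa}^\infty f^*\Big)\le112h_\kappa .
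$$
This proves (4). Now apply Lemma 5 with $T=N$ and $w=w_0$. ∎

The second bound reflects the fact that a fixed schedule cannot keep strong items away from weak ones.

**Lemma 11.** $\ R_1\ge cb^2n/m$.

**Proof.** We first show that, for all $x$,
$$
f^*(x)f^*(x+b)\le6\bar F(x)^2/b^2.\tag{5}
$$
Put $u=\bar F(x)$. The cases $u=0$ and $u\ge1/2$ are clear. Otherwise let $\lambda=f(x)/u$. Lemma 1(c) and log-concavity of $\bar F$ give
$$
f^*(x)\le2\lambda u,\qquad f^*(x+b)\le\frac4b\bar F(x+b/2)\le\frac{4u}be^{-\lambda b/2}.
$$
Since $\lambda e^{-\lambda b/2}\le2/(eb)$, (5) follows.

Condition on the seed, so that the schedule is deterministic. Label the items *strong* or *weak* by independent fair coins. Strong items have strength $b$. The set $T$ of weak items has the prior of Lemma 5 on $[-b,0]$.

Consider a set $S$ with $s$ items, $a$ of them strong, and put $x=z-b$. Then
$$
\Lambda(z)\ge a\bar F(x),\qquad\Phi_S(z)\le sf^*(x),\qquad\Phi_{T\cap S}(z)\le sf^*(x+b).
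$$
Using (5) when $a\ge1$ and $f\le1$ when $a=0$, Lemma 2 gives
$$
\mathcal I_{S,T\cap S}\le\frac{Cs^2}{b^2(a+1)^2}.
$$
The variable $a$ is binomial, and $\mathbf E[1/((a+1)(a+2))]\le4/((s+1)(s+2))$. So the right side has expectation at most $C/b^2$ over the labels.

By Markov's inequality, $\mathcal J\le Cm/b^2$ for at least three quarters of the labellings. At least half of the labellings have $|T|\ge n/2$. For the quarter or more that have both properties, Lemma 5 gives risk at least $cb^2n/m$. ∎

The third bound limits the progress made in each round. Its proof is in Appendix D.

**Lemma 12.** *For $1\le r\le m$, $\ R_r\ge cb^2\big(cn/(r^3m\log m)\big)^r$.*

The lower bound in Theorem 6 follows from Lemmas 10 and 11 when $r=1$. When $r\ge2$, it follows from Lemmas 10 and 12, because $r\le2(r-1)$. ∎

### 3.3 Gaussian Noise

For Thurstone's original model, we can identify the leading constant.

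**Theorem 13.** *Let the noise be standard Gaussian. Fix $b$ and $k\ge3$, and let $n\to\infty$ with $m/(n\log n)\to\infty$. Then*
$$
\frac1{2\log k}\le\liminf\frac mnR_\infty\le\limsup\frac mnR_2\le\frac{1+\varepsilon_k}{2\log k},
$$
*where $\varepsilon_k\to0$ as $k\to\infty$. The lower bound remains valid if each observation is an arbitrary, adaptively chosen function of $(\theta_i+Z_{i,t})_{i\in N}$ with at most $k$ values.*

The proof is in Appendix E.

## 4. Ranking with Unknown Noise

An ordering of $N$ is *$\epsilon$-accurate* if it places $i$ above $l$ whenever $\theta_i-\theta_l\ge\epsilon$. We give a method whose only inputs are $n$, $k$ and $m$.

Let $\zeta(t)=C_2\sqrt{\log n/t}$. A *tournament* $(U,j,M)$ compares $M$ independent, uniformly random $j$-subsets of $U$. The *score* $\hat\mu_i$ is the number of wins of item $i$, multiplied by $|U|/M$. The tournament *records* $i\succ l$ if $\hat\mu_i-\hat\mu_l>2\zeta(M/|U|)$.

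Let $\alpha$ be a small universal constant, let $\tau=\lfloor cm/(n\log^2n)\rfloor$, and let $k'$ be the largest power of two not exceeding $k$. A *season* begins with the single league $N$. For $j=2,4,\dots,k'$, it performs the following steps.

1. Each league $U$ plays the tournament $(U,j,\tau|U|)$. If $j=k'$, the season ends.
2. Each league whose scores span more than $\alpha$ is cut into pieces by a uniformly shifted grid of mesh $\alpha$ on the score axis. Every other league forms a single piece.
3. Pieces with at least $2j$ items become the next leagues. Let $D$ be the number of other nonempty pieces. Each of these is padded from its league to $j$ items if it is smaller, plays a final tournament with set size $j$ and $M=\lceil\tau n/D\rceil$, and retires.

The *league method* runs $\lceil3\log_2n\rceil$ independent seasons. It outputs an ordering consistent with all recorded relations, or an arbitrary ordering if there is none. Each value of $j$ costs at most $3\tau n$ comparisons per season, so the total is at most $m$.

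**Theorem 14.** *Assume A1, A2 and $m\ge C_0n\log^5n$. With probability at least $1-2/n$, the league method is $\epsilon$-accurate for*
$$
\epsilon=C\log^2n\,\sqrt{\gamma_{F,\kappa}\,n/m}.
$$

The resolution is optimal up to the logarithmic factor, even among procedures that know $F$.

**Theorem 15.** *Assume A1, A2 and $m\ge n$, and let $\epsilon=c\min\{b,\sqrt{\gamma_{F,\kappa}\,n/m}\}$. Every adaptive procedure fails to be $\epsilon$-accurate with probability at least $c$ for some $\theta\in[-b,b]^n$.*

The proofs are in Appendices F and G.

## 5. Discussion of Results

Table 1 evaluates Corollaries 7 and 8.

**Table 1.** Orders of the minimax error for constant $b$.

| Noise | $h_j$ | Fixed schedule | Adaptive schedule |
|---|---|---|---|
| Double-exponential (Luce), Laplace | $1$ | $n/m$ | $n/m$ |
| Gaussian | $\sqrt{\log j}$ | $n/m$ | $n/(m\log k)$ |
| $f(x)\sim\text{const}\cdot(x_+-x)^{\beta-1}$ at the upper endpoint $x_+$, for fixed $\beta\ge1$ | $j^{1/\beta}$ | $n/m$ | $(n/m)\max\{k^{-2/\beta},n^{-2/(\beta+1)}\}$ |
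| Uniform | $j$ | $n/m$ | $\max\{n/k^2,1\}/m$ |

For a given $F$, large sets can give an unbounded gain exactly when the hazard rate is unbounded, that is, when the upper tail is lighter than every exponential tail. The absence of a gain in the Luce model comes from its exponential tail.

A fixed schedule realizes the factor $\gamma_{F,k}$ only when $b^2=O(\gamma_{F,k})$. A condition of this order appears in the classification theorems of Vojnović and Yun (2017). Their $k^2$ gain for uniform noise thus holds for fixed schedules when $k=O(1/b)$. Adaptive schedules extend it to $k=O(\sqrt{n/b})$, and no further.

Each additional round has a quantifiable value. Take uniform noise, constant $b$, $k\ge\sqrt n$ and $m=n^{1+\nu}$ with $\nu>0$. For fixed $r$, Theorem 6 gives
$$
R_r=n^{-\min\{r\nu,\,1+\nu\}+o(1)}.
$$
Exactly $\lceil1+1/\nu\rceil$ rounds are needed to reach the optimal exponent.

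## 6. Conclusion

For log-concave Thurstone models, the value of large comparison sets is determined by the hazard rate of the noise, the number of items of similar strength, and the number of rounds available to find them. An organizer who must fix the schedule, and whose items differ on the scale of the noise, loses only a constant factor by using pairs. An organizer who can regroup the items may gain a factor of order $n$.

We have not treated budgets below $n\log^2n$ or strengths spread over many standard deviations. Logarithmic gaps remain for intermediate numbers of rounds and for ranking under unknown noise.

## References

A. Agarwal, S. Agarwal, S. Assadi and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

D. Alovisetti, M. Mussi and A. M. Metelli. Learning a ranking from human feedback in log-concave random utility models. arXiv:2610.07973, 2026.

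L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21, 2020.

S. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Annals of Probability*, 24, 1996.

F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.

J. Fan, Z. Lou, W. Wang and M. Yu. Ranking inferences based on the top choice of multiway comparisons. arXiv:2211.11957, 2022.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

B. Hajek, S. Oh and J. Xu. Minimax-optimal inference from partial rankings. *NIPS*, 2014.

R. Herbrich, T. Minka and T. Graepel. TrueSkill: A Bayesian skill rating system. *NIPS*, 2006.

J. Huber and K. Zwerina. The importance of utility balance in efficient choice designs. *Journal of Marketing Research*, 33, 1996.

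L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

A. Saha and A. Gopalan. Active ranking with subset-wise preferences. *AISTATS*, 2019.

A. Saha and A. Gopalan. Best-item learning in random utility models with subset choices. *AISTATS*, 2020.

N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran and M. J. Wainwright. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR*, 17, 2016.

L. L. Thurstone. A law of comparative judgment. *Psychological Review*, 34, 1927.

M. Vojnović and S.-Y. Yun. Parameter estimation for Thurstone choice models. arXiv:1705.00136, 2017.

## Appendix A. Background Material

We use three standard facts.

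- Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, $F$, $\bar F$ and $\theta\mapsto J_{il}(\theta)$ are log-concave.
- A log-concave density of unit variance is at most $1$, and its fourth central moment is at most $C$ (Lovász and Vempala, 2007).
- The function $I(u)=f(\bar F^{-1}(u))$ is concave on $(0,1)$ (Bobkov, 1996).

**Proof of Lemma 1.** Since $I$ is concave and nonnegative, $I(u)/u$ is nonincreasing and $I(u)/(1-u)$ is nondecreasing. The latter gives $I(u')\le2I(u)$ for $u'\le u\le1/2$. Also $2I(1/2)\ge\sup f\ge12^{-1/2}$, where the last inequality holds for every density of unit variance. As $h_j=jI(1/j)$, these facts give (a), (b) and the first part of (c).

The second part of (c) is clear if $\bar F(x-d)\ge1/2$. Otherwise $f^*(x)\le f^*(y)\le2f(y)$ for $y\in[x-d,x]$, and we integrate over $y$.

For (d), write $\int f^2F^{j-2}=\int_0^1I(u)(1-u)^{j-2}du$. By Jensen's inequality, this is at most $I(1/j)/(j-1)=h_j/(j(j-1))$. Restricting the integral to $u\le1/j$ shows that it is at least $h_j/(2ej^2)$.

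For (e), the density $g$ of the difference is even, nonincreasing on $[0,\infty)$, at most $1$, and has variance $2$. Monotonicity gives $\int_{-2}^2x^2g\le4/3$. The fourth moment bound gives $\int_{|x|>K}x^2g\le1/3$ for a universal $K>2$. Hence $1/3\le\int_{2<|x|\le K}x^2g\le\frac23K^3g(2)$. ∎

**Proof of Lemma 5.** We may condition on the seed, because the bound is convex in $\mathcal J$. Let $\varphi$ be the prior density, and let $P_\theta(\mathbf y)$ be the probability of the outcome sequence $\mathbf y$. Let $\Pi$ project $\mathbb R^T$ onto the vectors of mean zero. Gradients are taken in $\theta_T$. Integration by parts gives
$$
\sum_{\mathbf y}\int\big\langle\Pi(\hat\theta-\theta)_T,\nabla(\varphi P_\theta)\big\rangle\,d\theta_T=\operatorname{tr}\Pi=|T|-1 .
$$
The scores of successive observations are martingale differences. Therefore $\mathbf E\|\nabla\log P_\theta\|^2=\mathcal J$, and $\mathbf E\|\nabla\log(\varphi P_\theta)\|^2=\mathcal J+\pi^2|T|/w^2$. Apply the Cauchy–Schwarz inequality and $n\,\mathsf{MSE}\ge\|\Pi(\hat\theta-\theta)_T\|^2$. The argument applies to any finitely valued observations with continuously differentiable probabilities. ∎

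## Appendix B. Proof of Lemma 2

Write $p_y=p_{y,S}$. For $U,V\subseteq S$, define
$$
g_{y,U}=\sum_{l\in U\setminus\{y\}}f_l\prod_{v\in S\setminus\{l,y\}}F_v,\qquad
\mathcal D(V,U)=\sum_{y\in V}\frac{\big(\int f_y\,g_{y,U}\big)^2}{p_y}.
$$
By (1) and $J_{il}\ge0$, we have $\mathcal I_{S,T}\le\mathcal D(T,S)+\mathcal D(S,T)$. Let $(V,U)$ be either of these two pairs.

The function $g_{y,S}$ is the density of the best performance in $S\setminus\{y\}$. Since $g_{y,U}\le g_{y,S}$,
$$
p_y\ge\iint_{s<t}g_{y,U}(s)f_y(t)\,ds\,dt.\tag{6}
$$

For $\ell=0,1,\dots$, let $E_\ell=\{z:\ell\le\Lambda(z)<\ell+1\}$. Since $F_v\le e^{-(1-F_v)}$, we have $g_{y,U}\le e^{2-\ell}\Phi_U$ on $E_\ell$. Using (6),
$$
\begin{aligned}
\Big(\int_{E_\ell}f_y\,g_{y,U}\Big)^2
&=2\iint_{s<t,\ s,t\in E_\ell}\big[f_y(s)\,g_{y,U}(t)\big]\,g_{y,U}(s)f_y(t)\,ds\,dt\\
&\le2e^{2-\ell}\,p_y\,\sup_{E_\ell}f_y\,\sup_{E_\ell}\Phi_U .
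\end{aligned}
$$
All the functions $f^*(z-\theta_i)$ are nonincreasing in $z$. Their suprema over $E_\ell$ are therefore approached simultaneously, at its left end. It follows that
$$
\sum_{y\in V}\frac1{p_y}\Big(\int_{E_\ell}f_y\,g_{y,U}\Big)^2\le2e^{2-\ell}\sup_{E_\ell}(\Phi_V\Phi_U)\le2e^{2-\ell}(\ell+2)^2H^2 .
$$
Minkowski's inequality gives $\sqrt{\mathcal D(V,U)}\le\sqrt2\,H\sum_{\ell\ge0}(\ell+2)e^{1-\ell/2}\le CH$. ∎

## Appendix C. Proofs of Lemmas 3 and 4

Write $h=h_j$.

**Proof of Lemma 3.** We prove the first two claims on the larger set $\{\operatorname{osc}(x)\le1/(6h)\}$. Put $u_v=\bar F(z-x_v)$. By Lemma 1(b), the function $\log(\bar F+2/j)$ is $h$-Lipschitz. Since $e^{1/6}<6/5$,
$$
u_v+2/j\le\tfrac65\,(u_{v'}+2/j)\qquad\text{for all }v,v'\in S.\tag{7}
$$

Consider the $z$ at which the weakest item has $u_v\in[1/(4j),1/(2j)]$. Its density there is at most $2h/j$, so these $z$ form an interval of length at least $1/(8h)$. On this interval, (7) places every $u_v$ in $[1/(4j),1/j]$. Thus every density is at least $h/(4j)$, and the product of distribution functions in $J_{il}$ is at least $1/e$. Hence $J_{il}\ge h/(128ej^2)$.

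For the upper bounds, (7) gives $u_v\ge u_i/2-1/j$. The products in $p_{i,S}$ and $J_{il}$ are therefore at most $e^{3-ju_i/2}$. Also $f_l\le2h(u_i+2/j)$. Substituting $u=u_i$ yields
$$
p_{i,S}\le\int_0^1e^{3-ju/2}du\le\frac Cj,\qquad J_{il}\le\int_0^12h\Big(u+\frac2j\Big)e^{3-ju/2}du\le\frac{Ch}{j^2}.
$$

Thus the concave function $\log J_{il}$ varies by at most $C$ on the larger set. Any segment in $\mathcal K_S$ can be extended in both directions by oscillation length $1/(12h)$ within that set. By concavity, $\log J_{il}$ is $Ch$-Lipschitz on $\mathcal K_S$ with respect to $\operatorname{osc}$. The third claim follows. ∎

**Proof of Lemma 4.** If $j=2$, the estimate inverts the choice probability at the clipped empirical frequency. Lemma 1(e) and Hoeffding's inequality give the result.

Let $j\ge3$. Any Laplacian $L$ on $S$ whose weights are all at least $ch/j^2$ satisfies
$$
\operatorname{osc}(x)\le C\frac jh\|Lx\|_\infty,\qquad\|L^+\|_2\le C\frac jh,\tag{8}
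$$
where $L^+$ is the pseudoinverse. For the first inequality, subtract the coordinates of $Lx$ at a maximizer and a minimizer of $x$. For the second, compare with the complete graph. By Lemma 3, (8) applies to $L(x)$ for $x\in\mathcal K_S$, and to averages of these matrices.

Let $p(x)$ be the vector of choice probabilities and $\hat p$ the empirical frequencies. Put
$$
\mathbf e=\hat p-p(\theta),\qquad\chi=j\|\mathbf e\|_\infty,\qquad v=L(\theta)^+\mathbf e,\qquad\Delta=\hat\theta-\theta_S .
$$
We claim that
$$
\operatorname{osc}(\Delta-v)\le C\min\{\chi,\chi^2\}/h.\tag{9}
$$

Suppose that $\chi\le c_1$, a small constant. By (8), the solution of $x'(t)=L(x(t))^+\mathbf e$ with $x(0)=\theta_S$ stays inside $\mathcal K_S$ for $t\le1$. It satisfies $p(x(1))=\hat p$, so every likelihood maximizer has $p(\hat\theta)=\hat p$.

Hence $\mathbf e=\bar L\Delta$, where $\bar L$ is the average of $L$ on the segment from $\theta_S$ to $\hat\theta$. By (8), $\operatorname{osc}(\Delta)\le C\chi/h$. By Lemma 3,
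$$
\|L(\theta)(\Delta-v)\|_\infty=\|(L(\theta)-\bar L)\Delta\|_\infty\le C\frac{h^2}j\operatorname{osc}(\Delta)^2\le\frac{C\chi^2}j .
$$
Another use of (8) gives (9).

If $\chi>c_1$, then $\operatorname{osc}(\Delta)\le1/(8h)$ and $\operatorname{osc}(v)\le C\chi/h$, which again gives (9).

Let $\lambda>0$ and $t=j(\lambda+\log j)/M$. By Bernstein's inequality and $p_{i,S}\le C/j$, we have $\chi\le C(\sqrt t+t)$ with probability at least $1-2e^{-\lambda}$. The right side of (9) is then at most $Ct/h\le Ch\eta^2(\lambda+\log j)$.

Finally, $\langle v\rangle_A-\langle v\rangle_B=\beta^\top\mathbf e$, where $\beta=L(\theta)^+(\mathbf 1_A/|A|-\mathbf 1_B/|B|)$. By (8), $\|\beta\|_2\le Cj/(h\sqrt a)$. So $\beta^\top\mathbf e$ is an average of $M$ independent centred variables, each bounded by $Cj/h$ and of variance at most $Cj/(h^2a)$. With probability at least $1-2e^{-\lambda}$, its absolute value is at most $C(\eta\sqrt{\lambda/a}+h\eta^2\lambda)$. Integrating the two tail bounds proves the lemma. ∎

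## Appendix D. Proof of Lemma 12

A typical item wins only $O(m/n)$ times. We show that this limits how much each round can narrow down its strength.

**Reduction to one item.** Let $\theta$ be uniform on $[0,b]^n$. At least $n/2$ items win at most $2m/n$ times in expectation. Fix such an item $i$, and define
$$
\check\theta_i=\hat\theta_i-\langle\hat\theta-\theta\rangle_{N\setminus\{i\}} .
$$
Then $\check\theta_i-\theta_i$ is $n/(n-1)$ times the $i$th coordinate of the centred error. Let
$$
G=\Big\lceil C_3\sqrt{r^3(m/n)\log m}\,\Big\rceil,
$$
with $C_3$ large. It suffices to show that $|\check\theta_i-\theta_i|\ge bG^{-r}/4$ with probability at least $1/4$.

Let $\Omega$ consist of the seed and of the strengths and noise variables of all other items. Given $\Omega$ and the earlier outcomes, round $s$ specifies thresholds $t_a$, one for each comparison containing $i$. The threshold is the best performance among the rivals of $i$. The outcomes of the round are determined by independent bits with means $u_a(\theta_i)$, where $u_a(x)=\bar F(t_a-x)$. The function $W_s(x)=\sum_au_a(x)$ is nondecreasing, and
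$$
\sum_{s=1}^r\mathbf E\,W_s(\theta_i)\le2m/n.\tag{10}
$$

**A rounded experiment.** Partition $[0,b]$ into nested cells, those of level $s$ having length $bG^{-s}$. In the *rounded experiment*, round $s$ uses the left endpoint of the level-$s$ cell of $\theta_i$ in place of $\theta_i$. Couple it with the real experiment, using the same $\theta_i$ and $\Omega$, by a maximal coupling in each round for as long as the histories agree.

Consider round $s$ of the rounded experiment. Condition on $\Omega$, the earlier outcomes and the level-$(s-1)$ cell. The thresholds are then fixed, and $\theta_i$ is uniform in that cell. Let $z_0<\dots<z_G$ be the endpoints of its subcells, and let $\ell$ be the index with $\theta_i\in[z_{\ell-1},z_\ell)$.

Put $K=16m/n$ and $\nu=\lceil G/(32r)\rceil$. Let $\ell^*$ be the largest index with $W_s(z_{\ell^*})\le K$, or $-1$ if there is none. We bound the probability of a first disagreement in round $s$ in three cases.

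*Case $\ell\ge\ell^*+2$.* Here $W_s(\theta_i)>K$. If the histories agree so far, this also holds in the real experiment. By (10), such events have total probability at most $1/8$ over all rounds.

*Case $\ell^*-\nu<\ell\le\ell^*+1$.* This has probability at most $(\nu+1)/G\le1/(16r)$, since $G\ge64r$.

*Case $\ell\le\ell^*-\nu$.* Let $\Delta_{a,\ell}=u_a(z_\ell)-u_a(z_{\ell-1})$. Lemma 1(c), with $d=\nu bG^{-s}$, gives
$$
\Delta_{a,\ell}\le bG^{-s}f^*(t_a-z_\ell)\le2u_a(z_{\ell^*})/\nu=:D_a .
$$
Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This quantity is subadditive over products, and $H$ bounds the total variation distance. For the real and rounded versions of bit $a$, it is at most
$$
\frac{\Delta_{a,\ell}^2}{u_a(z_\ell)}+\frac{\Delta_{a,\ell}^2}{1-u_a(z_{\ell-1})},\tag{11}
$$
with $0/0=0$. Any sequence of at most $G$ numbers $\Delta_\ell\in[0,D]$ satisfies
$$
\sum_\ell\frac{\Delta_\ell^2}{\Delta_1+\dots+\Delta_\ell}\le\int_0^{GD}\min\{1,D/x\}\,dx=D(1+\log G).
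$$
Apply this to the first term of (11), and in reverse order to the second. The sum of (11) over $a$ and $\ell\le\ell^*-\nu$ is at most $4K(1+\log G)/\nu$. Since $\ell$ is uniform, Jensen's inequality bounds the contribution of this case by
$$
\frac{\sqrt{128\,rK(1+\log G)}}G\le\frac1{16r}.
$$

**Conclusion.** The two experiments disagree with probability at most $1/4$. In the rounded experiment, $\theta_i$ remains uniform in its level-$r$ cell given that cell, $\Omega$ and all outcomes. So $\check\theta_i$ errs there by at least $bG^{-r}/4$ with probability at least $1/2$. In the real experiment it does so with probability at least $1/4$. ∎

## Appendix E. Proof of Theorem 13

**Lower bound.** Let $Y$ be a function of $\theta+Z$ with at most $k$ values, where $Z$ is standard Gaussian in $\mathbb R^n$. Put $p_y=\mathbf P[Y=y]$. Then $v_y:=\nabla\log p_y=\mathbf E[Z\mid Y=y]$. Jensen's inequality gives
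$$
p_y\,e^{\|v_y\|^2}\le\mathbf E\,e^{\langle v_y,Z\rangle}=e^{\|v_y\|^2/2}.
$$
Hence $\sum_yp_y\|v_y\|^2\le2\sum_yp_y\log(1/p_y)\le2\log k$. Lemma 5, with $T=N$, $\theta^0=0$ and $w=b$, bounds the risk below by
$$
\frac{(n-1)^2}{n\,(2m\log k+\pi^2n/b^2)} .
$$

**Upper bound.** Fix a small $\delta>0$ and let $a=\lfloor\sqrt k\rfloor$. In the first round, spread $\delta m$ pair comparisons evenly between item 1 and the other items. By Lemma 1(e) and Hoeffding's inequality, all $\vartheta_i$ are estimated within $\delta$, except with probability $2ne^{-c\delta^3m/n}=o(n/m)$. We clip all estimates to $[-2b,2b]$, so this event is negligible.

Group the items by their estimates into cells of length $\delta$. In each cell with at least $k$ items, choose a set $A$ of $a$ items and divide the others into groups of size $k-a$. The total number of items that lie in a set $A$ or are left over is bounded in terms of $k$ and $\delta$. In the second round, spend $\delta m$ pair comparisons between these items and item 1. Their squared errors are $O(1/m)=o(n/m)$ in expectation.

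In the same round, compare each group together with its set $A$ a total of $M=\lfloor(1-2\delta)(k-a)m/n\rfloor$ times. These sets have oscillation at most $3\delta$, so they are balanced for small $\delta$. By the proof of Lemma 4, the error in $\theta_i-\langle\theta\rangle_A$ equals $\beta^\top\mathbf e$ plus a term of $L^2$ norm $O(1/M)$.

Let $J_0=\int f^2F^{k-2}$, and let $\Pi$ be the centring projection on $\mathbb R^k$. At equal strengths, $L=kJ_0\Pi$ and $\operatorname{cov}(\mathbf e)=\Pi/(kM)$. By continuity, uniformly over the groups as $\delta\to0$,
$$
M\operatorname{var}(\beta^\top\mathbf e)\to\frac{1+1/a}{k^3J_0^2}=(1+1/a)(k-1)\,\gamma_{F,k}.
$$
Letting $n\to\infty$ and then $\delta\to0$ gives
$$
\limsup\frac mnR_2\le\frac{(1+1/a)(k-1)}{k-a}\,\gamma_{F,k}.
$$
Gaussian integration by parts gives $k(k-1)J_0=\mathbf E\max_{i\le k}Z_i\sim\sqrt{2\log k}$. Therefore $\gamma_{F,k}\sim1/(2\log k)$. ∎

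## Appendix F. Proof of Theorem 14

**Scores.** Call a tournament $(U,j,M)$ *fair* if $t=M/|U|\ge\log n$, and either $j=2$ or $\operatorname{osc}(\theta_U)\le1/(24h_j)$. Its expected scores are $\mu_i=j\,\mathbf E[p_{i,S}\mid i\in S]$. In a fair tournament,
$$
\mu_i\le C,\qquad\mu_i-\mu_l\asymp h_j(\theta_i-\theta_l)\quad\text{if }\theta_i\ge\theta_l.\tag{12}
$$
The first claim follows from Lemma 3. For the second, note that $\mu_l$ is the value of $\mu_i$ after $\theta_i$ and $\theta_l$ are exchanged. Along the segment from the exchanged vector to $\theta$, the derivative of $p_{i,S}$ is
$$
(\theta_i-\theta_l)\Big(\sum_{v\in S\setminus\{i\}}J_{iv}+J_{il}\mathbf 1_{\{l\in S\}}\Big)\asymp(\theta_i-\theta_l)\frac{h_j}j,
$$
by Lemma 3, or by Lemma 1(e) if $j=2$.

For large $C_2$, Bernstein's inequality shows that all scores in a fair tournament are within $\zeta(t)$ of their means, except with conditional probability $n^{-6}$. There are at most $n^5$ tournaments. So with probability at least $1-1/n$, this holds in every fair tournament, and we work on that event.

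A fair tournament then records only correct relations. It records every pair whose gap exceeds $C\zeta(t)/h_j$. The assumption on $m$ ensures that $\zeta:=\zeta(\tau)\le\alpha/(4\log_2n)$.

**All tournaments are fair.** The first league tournament has $j=2$. Suppose that the league tournaments of size $j$ are fair. The scores in each piece span at most $\alpha$. By (12), for small $\alpha$, the strengths in the piece have oscillation at most
$$
\frac{C(\alpha+2\zeta)}{h_j}\le\frac1{96h_j}\le\frac1{24h_{2j}} .
$$
So the next league tournaments are fair.

Scores are bounded, so each league has at most $C$ pieces. There are at most $n/j$ leagues, which gives $D\le Cn/j$. A final tournament is played within a league and has $t\ge\tau n/(2jD)\ge c\tau\ge\log n$. It is therefore fair as well.

**Few pieces retire.** Suppose that a league $U$ is cut. Its scores span more than $\alpha\ge4\zeta$, so by (12) it has at most $Ch_j\operatorname{osc}(\theta_U)$ pieces. An item in a higher piece is weaker than an item in a lower piece by at most $C\zeta/h_j$. Summing over consecutive pieces gives
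$$
\sum_{\text{pieces }V\text{ of }U}\operatorname{osc}(\theta_V)\le(1+C\zeta)\operatorname{osc}(\theta_U).
$$
The total oscillation of the leagues thus never exceeds $2b(1+C\zeta)^{\log_2n}\le Cb$. Cuts at sizes up to $j$ therefore create at most $Cbh_j\log n$ pieces.

Every retiring piece was created by one of these cuts, because $N$ itself is too large to retire. Hence
$$
D\le C\min\{n/j,\ bh_j\log n\}.
$$
A pair left unrecorded by a final tournament has squared gap at most
$$
\frac{C\log n}\tau\cdot\frac{jD}{nh_j^2}\le\frac{C\log^2n}\tau\min\Big\{\frac1{h_j^2},\frac{bj}{nh_j}\Big\}\le\frac{C\log^2n}{\tau h_\kappa^2}.\tag{13}
$$
For $j\ge\kappa$, the last step uses the first term of the minimum. For $j<\kappa$, it uses the second term, together with $j/h_j\le2\kappa/h_\kappa$ and (2). The final bound in (13) also holds for the league tournaments of size $k'$, since $h_{k'}\ge h_\kappa/4$.

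**Every pair is examined.** Call a pair *lost* in a season if a cut separates it just after a tournament that recorded no relation for it. Its two scores then differ by at most $2\zeta$. The random shift separates such a pair with probability at most $2\zeta/\alpha$, regardless of the event above. So a pair is lost in a given season with probability at most $1/2$.

With probability at least $1-1/n$, no pair is lost in all seasons. In a season where it is not lost, a pair is either recorded or stays together through its last tournament, where (13) applies. Thus, with probability at least $1-2/n$, all recorded relations are correct, and they include every pair with gap at least $C\log n/(\sqrt\tau\,h_\kappa)$. Substituting $\tau$ and using Lemma 1(d) proves the theorem. ∎

## Appendix G. Proof of Theorem 15

Use the prior of Lemma 5 with $T=N$, the centres $\theta^0$ of Lemma 10, and
$$
w=c_1\min\{b,\ h_\kappa^{-1}\sqrt{n/m}\},\qquad c_1\le1/4 .
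$$
Then $w\le w_0$, so (4) gives $\mathcal J\le Cmh_\kappa^2$.

For $i\le n/2$, let $s_i=1$ if the output places item $2i-1$ above item $2i$, and let $s_i=-1$ otherwise. Let $\mathsf D_i=\partial_{2i-1}-\partial_{2i}$, and put
$$
V_i=-\mathsf D_i\log\varphi=\frac\pi w\Big(\tan\frac{\pi\xi_{2i-1}}2-\tan\frac{\pi\xi_{2i}}2\Big).
$$
The two items have the same centre, so $V_i$ has the sign of $\theta_{2i-1}-\theta_{2i}$. The variable $wV_i$ has a fixed distribution with finite, positive variance.

For each seed and outcome sequence, $\int\mathsf D_i(\varphi P_\theta)\,d\theta=0$. Together with the Cauchy–Schwarz inequality, this gives
$$
\sum_i\mathbf E[s_iV_i]=\sum_i\mathbf E[s_i\,\mathsf D_i\log P_\theta]\le\sqrt{n\mathcal J}\le Ch_\kappa\sqrt{nm}.\tag{14}
$$

Suppose that, for every $\theta$, the output is $\beta w$-accurate with probability at least $1-\beta$. Since $\mathbf P[|\xi_{2i-1}-\xi_{2i}|<\beta]\le2\beta$, we have $\mathbf P[s_i\ne\operatorname{sign}V_i]\le3\beta$. For a small universal $\beta$,
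$$
\mathbf E[s_iV_i]\ge\mathbf E|V_i|-2\sqrt{3\beta}\,\|V_i\|_{L^2}\ge c/w .
$$
Then (14) gives $w\ge c_2h_\kappa^{-1}\sqrt{n/m}$, where $c_2$ does not depend on $c_1$. This is a contradiction if $c_1<c_2$. Lemma 1(d) completes the proof. ∎
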